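# The K-Iteration without a Common Fixed Point: A Sharp Cubic Law, and De Pierro's Conjecture for Compact Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

We study the K-mapping of $N$ nonexpansive mappings in a Hilbert space, with a common relaxation parameter $\lambda_n\to0$. The average of the mappings must have a fixed point, but no common fixed point is required. For $N\ge3$, the plain K-iteration converges weakly to a fixed point of the average for every such family if and only if $\sum\lambda_n=\infty$ and $\sum\lambda_n^3<\infty$. We obtain a corresponding necessary and sufficient condition for strong convergence of the viscosity scheme of Singthong and Suantai with vanishing viscosity weights. No reordering of the mappings weakens these conditions. In contrast, for projections in a fixed order onto closed convex semialgebraic subsets of $\mathbb R^d$ with a nonempty bounded set of least squares solutions, the plain iteration converges for every nonincreasing null sequence with divergent sum. For these sets we also prove De Pierro's conjecture, known to be false in general, that the under-relaxed limit cycles converge to a least squares solution.

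## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We are given nonexpansive mappings $T_1,\dots,T_N:C\to C$, and $F(T)$ is the fixed point set of $T$. We also fix a contraction $f:C\to C$ with constant $\rho$, a bounded linear operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ with $\kappa:=\bar\gamma-\gamma\rho>0$. Thus $G=A-\gamma f$ is Lipschitz and $\kappa$-strongly monotone.

In 2009, Kangtunyakarn and Suantai [1] defined the K-mapping $K_n$, which is the composition of the relaxations $(1-\gamma_{n,i})I+\gamma_{n,i}T_i$, $i=1,\dots,N$. In 2010, building on Marino and Xu [2], Singthong and Suantai [3] studied the scheme

$$
y_n=\beta_nx_n+(1-\beta_n)K_nx_n,\qquad
x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).\tag{1.1}
$$

They proved strong convergence when the mappings have a common fixed point, the $\gamma_{n,i}$ stay in a compact subinterval of $(0,1)$, and several further control conditions hold.

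We ask what this method can do when the constraints $x=T_ix$ are inconsistent. Put

$$
B_i=I-T_i,\qquad B=\sum_{i=1}^NB_i,\qquad Z=\{z\in C:Bz=0\}=F\Big(\frac1N\sum_{i=1}^NT_i\Big).
$$

If common fixed points exist, they form the set $Z$. If $C=H$ and $T_i=P_{C_i}$, then $Z$ is the set of *least squares solutions*, that is, minimizers of $\sum_i\operatorname{dist}(\cdot,C_i)^2$. Whenever $Z\ne\emptyset$, there is exactly one $q\in Z$ with

$$
\langle\gamma f(q)-Aq,\,z-q\rangle\le0,\qquad z\in Z.\tag{1.2}
$$

For $\lambda\in(0,1)$ and a permutation $\pi$, let

$$
K_\lambda^\pi=(I-\lambda B_{\pi(N)})\cdots(I-\lambda B_{\pi(1)}),
$$

and write $K_\lambda$ when $\pi$ is the identity. One application of this mapping is a *sweep*. A fixed $\lambda$ does not lead to $Z$ in general: for $T_1\equiv1$ and $T_2\equiv-1$ on $\mathbb R$, we have $Z=\{0\}$ and $F(K_\lambda)=\{-\lambda/(2-\lambda)\}$. We therefore take $K_n=K_{\lambda_n}^{\pi_n}$ with $\lambda_n\to0$, both in (1.1) and in the plain iteration

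$$
x_{n+1}=K_nx_n.\tag{1.3}
$$

In 1983, Censor, Eggermont and Gordon [4] showed that, for projections onto hyperplanes of $\mathbb R^d$, the limit

$$
\lim_{\lambda\downarrow0}\ \lim_{k\to\infty}K_\lambda^kx_0\tag{1.4}
$$

exists and is a least squares solution. In 2001, De Pierro [5] conjectured an extension to convex sets. We use the conjecture in the form considered in [6, 7], which does not require the limit to be the solution nearest to $x_0$. Bauschke and Edwards [8] proved it for translates of regular subspaces, and Baillon, Combettes and Cominetti [6] proved it under other additional hypotheses. In 2019, Cominetti, Roshchina and Williamson [7] refuted it with three compact convex subsets of $\mathbb R^3$.

When the $B_i$ are gradients, (1.3) is the incremental gradient method. The classical condition for convergence of its iterates in the convex case is $\sum\lambda_n=\infty$, $\sum\lambda_n^2<\infty$; see [9]. In 2020, Mishchenko, Khaled and Richtárik [10] showed that the error of a sweep is cubic in $\lambda$ for smooth convex functions. In 2023, Li, Milzarek and Qiu [11] proved convergence of the iterates under the Kurdyka–Łojasiewicz inequality, without convexity. For steps of order $n^{-s}$, their result covers $1/2<s\le1$.

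In this paper we prove three theorems.

* For $N\ge3$ and $\alpha_n,\lambda_n\to0$, Theorem 2.1 characterizes the parameters for which (1.1) converges strongly to $q$ whenever $Z\neq\emptyset$. For $\lambda_n=(n+2)^{-s}$, $\alpha_n=(n+2)^{-t}$ and $\limsup\beta_n<1$, the condition is $s<t<3s$ and $t\le1$.
* For $N\ge3$ and $\lambda_n\to0$, Theorem 2.3 does the same for weak convergence of (1.3). Its main content is that $\sum\lambda_n^3<\infty$ is necessary, for every rule of ordering. Sufficiency for gradients is essentially implicit in [10].
* Theorem 2.4 treats gradient steps of definable (for example, semialgebraic) smooth convex functions on $\mathbb R^d$, in a fixed order. If $Z$ is nonempty and bounded, then (1.4) exists and belongs to $Z$, and (1.3) converges to a point of $Z$ for every nonincreasing $\lambda_n\to0$ with $\sum\lambda_n=\infty$, however slow the decay.

For a nonnegative sequence $a=\{a_n\}$ and a finite interval $J$ of integers, put $a(J)=\sum_{n\in J}a_n$. We write $a\prec b$ if, for every $\varepsilon>0$,

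$$
a(J)\le\varepsilon\,(1+b(J))\quad\text{whenever }\min J\text{ is sufficiently large}.
$$

This holds if $a_n=o(b_n)$, and it is preserved by sums and constant multiples on the left. Moreover, $a\prec0$ means that $\sum a_n<\infty$. If $a\prec b$ and $\sum a_n=\infty$, then $\sum b_n=\infty$.

The proofs use six lemmas. The shifted reference points in the first one are adapted from [10].

**Lemma 1.1.** *Let $\ell(x)=\sum_i\|B_ix\|$, and let $x=u_0,u_1,\dots,u_N=K_\lambda^\pi x$ be the successive points of a sweep. Then*

$$
\|u_i-x\|\le\lambda\ell(x),\qquad \|K_\lambda^\pi x-x+\lambda Bx\|\le2N\lambda^2\ell(x).\tag{1.5}
$$

*If $z\in Z$ and $\lambda\le1/2$, then*

$$
\|K_\lambda^\pi x-z\|^2\le\|x-z\|^2+2N\ell(z)^2\lambda^3.\tag{1.6}
$$

*Proof.* We may take $\pi$ to be the identity. Each factor is nonexpansive, so $\|u_i-x\|\le\|u_{i-1}-x\|+\lambda\|B_ix\|$. This gives the first estimate. The second follows because $u_N=x-\lambda\sum_iB_iu_{i-1}$ and each $B_i$ is $2$-Lipschitz.

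For (1.6), put

$$
s_i=\sum_{j\le i}B_jz,\qquad v_i=u_i-z+\lambda s_i,\qquad d_i=B_iu_{i-1}-B_iz.
$$

Then $s_0=s_N=0$ and $v_i=v_{i-1}-\lambda d_i$. Nonexpansiveness of $T_i$ gives $2\langle d_i,u_{i-1}-z\rangle\ge\|d_i\|^2$. Hence

$$
\|v_i\|^2-\|v_{i-1}\|^2\le-\lambda(1-\lambda)\|d_i\|^2+2\lambda^2\|d_i\|\,\|s_{i-1}\|\le2\lambda^3\|s_{i-1}\|^2.
$$

Sum over $i$. □

The next lemma is a variant of the recursion lemma of Xu [12].

**Lemma 1.2.** *Let $a_n,e_n,r_n\ge0$, with $a_n\to0$, $\sum a_n=\infty$ and $e\prec a$. Let $c>0$ and $\delta\ge0$. If $r_{n+1}\le(1-ca_n)r_n+\delta a_n+e_n$ for large $n$, then $\limsup r_n\le\delta/c$.*

*Proof.* Fix $\eta>0$, put $t=\delta/c+\eta$, and take $0<\varepsilon<\min\{\eta,c\eta\}$. For large $n$ and late intervals $J$,

$$
r_{n+1}\le\max\{r_n,t\}-c\eta a_n+e_n,\qquad e(J)-c\eta\,a(J)\le\varepsilon-(c\eta-\varepsilon)a(J).
$$

Since $r_n\ge0$, it follows that $r_k\le t$ for infinitely many $k$. Summing from the last such $k<n$ gives $r_n\le t+\varepsilon$ for large $n$. Let $\eta\to0$. □

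**Lemma 1.3.** *Suppose that $Z\ne\emptyset$, $0\le\mu_n\to0$ and $\sum\mu_n=\infty$. If $\{x_n\}\subset C$ is bounded and $\|x_{n+1}-x_n+\mu_nBx_n\|\le e_n$ with $e\prec\mu$, then $Bx_n\to0$.*

*Proof.* Fix $z\in Z$ and $R>0$. For large $n$, choose $m=m(n)\to\infty$ with $R\le\mu([m,n))\le R+1$. We may assume that $\mu_k\le1/(2N)$ for $k\ge m$. Put $T=N^{-1}\sum T_i$ and define

$$
z_m=x_m,\qquad z_{k+1}=z_k-\mu_kBz_k=(1-N\mu_k)z_k+N\mu_kTz_k.
$$

These steps are nonexpansive, so $\|x_n-z_n\|\le e([m,n))\to0$. The numbers $\|Bz_k\|$ do not increase, because

$$
\|z_{k+1}-Tz_{k+1}\|\le\|z_{k+1}-Tz_k\|+\|z_k-z_{k+1}\|=\|z_k-Tz_k\|.
$$

Also $2N\langle Bz_k,z_k-z\rangle\ge\|Bz_k\|^2$, whence

$$
\|z_{k+1}-z\|^2\le\|z_k-z\|^2-\frac{\mu_k}{2N}\|Bz_k\|^2.
$$

Therefore $\limsup\|Bx_n\|^2\le2NR^{-1}\sup_k\|x_k-z\|^2$. Let $R\to\infty$. □

**Lemma 1.4** (Browder, Opial; see [13]). *If $x_n\in C$ and $Bx_n\to0$, every weak cluster point of $\{x_n\}$ belongs to $Z$. If also $Z\neq\emptyset$ and $\|x_n-z\|$ converges for every $z\in Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

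Below, *definable* refers to a fixed o-minimal expansion of the real field. The reader may substitute *semialgebraic*. Compositions, gradients, distance functions and minimum values formed from definable data are definable.

**Lemma 1.5** (see [14]). *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on an interval $(0,\varepsilon)$ is monotone near $0$.*

Consequently, a bounded definable curve $p:(0,\varepsilon)\to\mathbb R^d$ has a limit at $0$, and

$$
\sum_n\|p(\lambda_{n+1})-p(\lambda_n)\|<\infty\tag{1.7}
$$

for every nonincreasing null sequence in $(0,\varepsilon)$.

**Lemma 1.6** (length of self-contracted sequences; see [15]). *There is a constant $\Gamma_d$, depending only on $d$, with the following property. If $v_0,\dots,v_r\in\mathbb R^d$ and $\|v_k-v_j\|\le\|v_{k-1}-v_j\|$ for $1\le k\le j\le r$, then*

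$$
\sum_{k=1}^r\|v_k-v_{k-1}\|\le\Gamma_d\operatorname{diam}\{v_0,\dots,v_r\}.
$$

## 2. Main Results

In this section $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $\lambda_n\in(0,1)$, with $\alpha_n\to0$ and $\lambda_n\to0$. We put

$$
\mu_n=(1-\beta_n)\lambda_n,\qquad \nu_n=(1-\beta_n)\lambda_n^3.
$$

**Theorem 2.1.** *Let $N\ge3$, and let $\{\pi_n\}$ be any sequence of permutations. The following are equivalent.*

(a) *For all $H,C,T_i,f,A,\gamma$ as in Section 1 with $Z\ne\emptyset$, and all $x_0\in C$, the sequence (1.1) converges strongly to the solution $q$ of (1.2).*

(b) *This holds whenever $C=H=\mathbb R^3$, the $T_i$ are projections onto compact convex sets, $A=I$, $\gamma=1$ and $f$ is constant.*

(c) *The parameters satisfy*

$$
\text{(C1)}\ \ \sum_n\alpha_n=\infty;\qquad \text{(C2)}\ \ \alpha\prec\mu;\qquad \text{(C3)}\ \ \nu\prec\alpha.
$$

*The implication* (c)⇒(a) *holds for every $N\ge1$.*

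*Proof.* Assume (c) and put $r_n=\|x_n-q\|^2$. By Lemma 1.1 and convexity, for large $n$,

$$
\|y_n-x_n\|\le\mu_n\ell(x_n),\qquad \|y_n-q\|^2\le r_n+2N\ell(q)^2\nu_n.
$$

Write $x_{n+1}=P_C(y_n-\alpha_nG_n)$, where $G_n=Gx_n+A(y_n-x_n)$. Both $\ell(x_n)$ and $\|G_n\|$ are $O(1+\sqrt{r_n})$. Hence there is a constant $M$ such that, for large $n$,

$$
\begin{aligned}
r_{n+1}&\le\|y_n-q\|^2-2\alpha_n\langle G_n,y_n-q\rangle+\alpha_n^2\|G_n\|^2\\
&\le r_n-2\alpha_n\langle Gx_n,x_n-q\rangle+M\nu_n+M\alpha_n(\alpha_n+\mu_n)(1+r_n).
\end{aligned}
$$

Strong monotonicity of $G$ now gives, for large $n$,

$$
r_{n+1}\le(1-\kappa\alpha_n)r_n+2\alpha_n\langle Gq,q-x_n\rangle+e_n,\tag{2.1}
$$

where $e_n=M\nu_n+M\alpha_n(\alpha_n+\mu_n)$. By (C3), $e\prec\alpha$. Since $2\langle Gq,q-x_n\rangle\le\frac\kappa2r_n+\frac2\kappa\|Gq\|^2$, Lemma 1.2 shows that $\{x_n\}$ is bounded.

As $y_n\in C$, we have $\|x_{n+1}-y_n\|\le\alpha_n\|G_n\|$. Together with (1.5), this yields

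$$
\|x_{n+1}-x_n+\mu_nBx_n\|=O(\alpha_n+\mu_n\lambda_n).
$$

By (C1), (C2) and Lemma 1.3, $Bx_n\to0$. Lemma 1.4 and (1.2) then give $\limsup\langle Gq,q-x_n\rangle\le0$. Lemma 1.2 therefore applies to (2.1) with every $\delta>0$, and $r_n\to0$. This proves (a), which contains (b).

Assume (b). First let all the sets be the closed unit ball, with $f\equiv0$ and $\|x_0\|=1$. Then $x_n=\prod_{k<n}(1-\alpha_k)x_0$ must tend to $0$, which gives (C1).

Next let all the sets be $\{0\}$, with $x_0=0$ and $f\equiv u\ne0$. Then $x_n=t_nu$, where $0\le t_n\to0$ and

$$
t_{n+1}-t_n\ge\alpha_n(1-t_n)-N\mu_nt_n.
$$

Given $0<\varepsilon\le1/2$, summation over a late interval gives $\frac12\alpha(J)\le\varepsilon+N\varepsilon\mu(J)$. This is (C2). Condition (C3) follows from the next proposition. □

The idea of making a preferred height oscillate between scales comes from [7]. Here we also need the resulting drift to have size at least a constant times $\lambda_n^3$ over whole blocks of sweeps, in any order.

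**Proposition 2.2.** *Let $N\ge3$, and suppose that $\nu\prec\alpha$ fails. There are compact convex sets $C_1,\dots,C_N\subset\mathbb R^3$, having $0$ as a least squares solution, such that for $T_i=P_{C_i}$ and every sequence $\{\pi_n\}$ the iteration*

$$
x_0=0,\qquad y_n=\beta_nx_n+(1-\beta_n)K_nx_n,\qquad x_{n+1}=(1-\alpha_n)y_n
$$

*does not converge.*

*Proof.* There are $\varepsilon>0$ and arbitrarily late intervals $J$ with

$$
\nu(J)>\varepsilon(1+\alpha(J)).\tag{2.2}
$$

In particular, $\sum\mu_n=\infty$.

*Step 1: the sets.* Call an even function $\zeta:\mathbb R\to[-\frac12,\frac12]$ *admissible* if, away from $0$, it is $C^2$ and satisfies $|s\zeta'(s)|\le1$ and $|s^2\zeta''(s)|\le1$. For such a function define

$$
g(s,h)=s^2\big(22+h^2-2h\zeta(s)\big),\qquad (s,h)\in[-1,1]^2.
$$

For $s\neq0$ we have $|(s^2\zeta)'|\le2|s|$ and $|(s^2\zeta)''|\le6$. Thus $g$ is $C^1$, and

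$$
0\le g\le24s^2,\qquad |g_s|\le50|s|,\qquad g_h=2s^2(h-\zeta(s)).
$$

For $s\ne0$ we also have $g_{ss}\ge32$, $g_{hh}=2s^2$ and $|g_{sh}|\le8|s|$, so the Hessian is positive semidefinite there. Being $C^1$, the function $g$ is convex on the square.

Write points of $\mathbb R^3$ as $(w,h)\in\mathbb R^2\times\mathbb R$, and call $h$ the height. Choose unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3\in\mathbb R^2$ with sum zero, and let $\mathbf e_i^\perp$ be their rotations through $90^\circ$. Put

$$
C_i=\{(s\mathbf e_i^\perp+t\mathbf e_i,\,h):\ |s|\le1,\ |h|\le1,\ 1+g(s,h)\le t\le25\},\qquad i=1,2,3.
$$

These sets lie in the cylinder $Q=\{|w|\le27,\ |h|\le1\}$. For $i>3$ let $C_i=Q$. All points of the iteration stay in $Q$, so the additional projections have no effect. Note that

$$
P_{C_i}(0,h)=(\mathbf e_i,h),\qquad |h|\le1,\ i\le3.\tag{2.3}
$$

*Step 2: approach to the axis.* We have $B=\nabla\varphi$, where $\varphi=\frac12\sum_i\operatorname{dist}(\cdot,C_i)^2$. Moreover, $\varphi(0,h)=\frac32$ for $|h|\le1$, and

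$$
\varphi(w,h)\ge\tfrac12\sum_{i\le3}(1-\langle w,\mathbf e_i\rangle)_+^2.
$$

The right side is convex and equals $\frac32+\frac34|w|^2$ for $|w|\le1$. It is therefore at least $\frac32+\frac34|w|$ for $|w|\ge1$. Hence $0\in Z$, and on $Q$,

$$
\langle B(w,h),(w,0)\rangle\ge\varphi(w,h)-\varphi(0,h)\ge|w|^2/36.
$$

Writing $x_n=(w_n,h_n)$ and using (1.5), we obtain

$$
|w_{n+1}|^2\le(1-\mu_n/18)|w_n|^2+M\mu_n\lambda_n,
$$

with $M$ depending only on $N$. Apply Lemma 1.2 to the corresponding recursion with equality, and use (1.5) again. This gives positive numbers $\sigma_n\downarrow0$, *independent of $\zeta$ and of the permutations*, such that $|w|\le\sigma_n$ at every point of the $n$th sweep.

*Step 3: one projection.* Let $i\le3$, and let $x=(w,h)\in Q$ with $|w|\le1/10$. Denote the coordinates of $x$ and $P_{C_i}x$ in the frame of $C_i$ by $(s,t,h)$ and $(s',t',h')$. By (2.3) and nonexpansiveness, $|s'|\le|w|$ and $\tau:=t'-t\in[\frac12,2]$. Since $t<1$, we have $t'=1+g(s',h')$. The optimality conditions are

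$$
s-s'=\tau g_s(s',h'),\qquad h-h'=\tau g_h(s',h').
$$

The second equality also holds when $h'=\pm1$. Indeed, at $h'=1$ optimality requires $h-h'-\tau g_h\ge0$, while $h\le1$ and $g_h\ge0$. The other endpoint is symmetric. It follows that

$$
|s|\le101|s'|,\qquad h'-h=\theta\,(\zeta(s')-h),\qquad
\theta=\frac{2\tau s'^2}{1+2\tau s'^2}\in\Big[\frac{s'^2}2,\,4s'^2\Big].\tag{2.4}
$$

*Step 4: one sweep.* Suppose that $\sigma_n\le1/10$ and that the three sets are visited in the order $i,j,k$. The mappings $P_{C_i}-I$ are nonexpansive. By (2.3), the three projections are therefore applied at points with horizontal components

$$
w_n,\qquad w_n+\lambda_n\mathbf e_i,\qquad w_n-\lambda_n\mathbf e_k,
$$

up to errors of at most $0$, $\lambda_n/10$ and $2\lambda_n/10$. Take inner products with $\mathbf e_i^\perp,\mathbf e_j^\perp,\mathbf e_k^\perp$, respectively, and add. The terms containing $w_n$ cancel, and $|\langle\mathbf e_i,\mathbf e_j^\perp\rangle|=\sqrt3/2$. So the sum of the three coordinates $s$ has modulus at least $\lambda_n/2$, and

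$$
|s|\ge\lambda_n/6\quad\text{for at least one of the three projections}.\tag{2.5}
$$

For that projection, (2.4) gives $\theta\ge4c\lambda_n^2$, where $c=1/(8\cdot606^2)$.

*Step 5: the choice of $\zeta$.* Smooth interpolation in the variable $\log|s|$ gives an absolute constant $R>1$ such that an admissible function can pass between the constant values $\pm\frac12$ on any interval $[\delta/R,\delta]$. Choose successively later intervals $J_k$ satisfying (2.2), and numbers $\delta_k$, such that, with $r_k=\sigma_{\min J_k}$,

$$
0<\delta_k<r_k\le\tfrac1{10},\qquad \delta_k^2\,|J_k|\le\tfrac1k,\qquad r_{k+1}\le\delta_k/R.
$$

Fix an admissible $\zeta$ equal to $(-1)^k/2$ for $\delta_k\le|s|\le r_k$.

Suppose that $h_n\to h_*$ for some choice of permutations, and first assume $h_*\le0$. Let $k$ be large and even, and let $n\in J_k$. By (1.5), all heights in the $n$th sweep, and the height of $y_n$, are at most $\min\{\frac14,c\varepsilon\}$.

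Each of the three relaxed projections changes the height by

$$
\lambda_n\theta(\zeta(s')-h)\ge\lambda_n\theta/4-4\delta_k^2.
$$

Indeed, either $\zeta(s')=\frac12$, or $|s'|<\delta_k$ and so $\theta\le4\delta_k^2$. By Step 4,

$$
h_{n+1}-h_n\ge c\nu_n-12\delta_k^2-c\varepsilon\alpha_n.
$$

By (2.2), the total increase over $J_k$ is at least $c\varepsilon-12/k$. This contradicts convergence. If $h_*>0$, use odd $k$ and reverse the signs. □

The sets do not depend on the permutations, so the proposition also covers random and adaptive reordering.

**Theorem 2.3.** *Let $N\ge3$, let $\lambda_n\to0$, and let $\{\pi_n\}$ be any sequence of permutations. The following are equivalent.*

(a) *For all $H,C,T_i$ with $Z\neq\emptyset$ and all $x_0\in C$, the sequence (1.3) converges weakly to a point of $Z$.*

(b) *This holds for projections onto compact convex subsets of $\mathbb R^3$.*

(c) $\sum\lambda_n=\infty$ *and* $\sum\lambda_n^3<\infty$.

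*Proof.* Under (c), inequality (1.6) shows that $\|x_n-z\|$ converges for every $z\in Z$. By (1.5) and Lemma 1.3, $Bx_n\to0$. Lemma 1.4 gives (a), and hence (b).

Assume (b). Taking every set to be $\{0\}$ gives $\prod(1-\lambda_n)^N=0$, so $\sum\lambda_n=\infty$. Proposition 2.2 with $\alpha_n=\beta_n=0$ gives $\sum\lambda_n^3<\infty$. □

The sets in Proposition 2.2 oscillate at infinitely many scales. We now show that for definable data with bounded cycles, a fixed order and monotone steps, the cubic restriction on (1.3) disappears. Neither conclusion below follows just by selecting a definable curve of fixed points. The set $F(K_\lambda)$ need not be a singleton, the inner limit in (1.4) has no reason to be definable, and (1.3) need not follow any curve of fixed points.

**Theorem 2.4.** *Let $C=H=\mathbb R^d$ and $T_i=I-\nabla\varphi_i$, where $\varphi_1,\dots,\varphi_N$ are definable convex functions with $1$-Lipschitz gradients. Assume that*

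$$
\liminf_{\lambda\downarrow0}\operatorname{dist}\big(0,F(K_\lambda)\big)<\infty,\tag{2.6}
$$

*where $\operatorname{dist}(0,\emptyset)=\infty$. This holds, in particular, if $Z$ is nonempty and bounded. Then for every $x_0\in\mathbb R^d$:*

(i) *if $\{\lambda_n\}$ is nonincreasing, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, the sequence $x_{n+1}=K_{\lambda_n}x_n$ converges to a point of $Z$;*

(ii) *the limit $x^\lambda=\lim_kK_\lambda^kx_0$ exists for all small $\lambda$, and $x^\lambda$ converges to a point of $Z$ as $\lambda\downarrow0$.*

Condition (2.6) is clearly also necessary for (ii). The $T_i$ are nonexpansive by the Baillon–Haddad theorem [13].

*Proof.* *Step 1: a curve of cycles.* Suppose that $Z$ is nonempty and bounded, and let $z\in Z$. Then $\sum\varphi_i$ is coercive, so $\langle Bx,x-z\rangle\ge1$ on some sphere centered at $z$. By (1.5), $\langle x-K_\lambda x,x-z\rangle>0$ on this sphere for small $\lambda$. Brouwer's theorem gives a zero of $I-K_\lambda$ in the enclosed ball. Thus (2.6) holds.

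Now assume (2.6). For some $R$, the definable set of those $\lambda$ for which $K_\lambda$ has a fixed point of norm at most $R$ accumulates at $0$. By Lemma 1.5, there is a bounded definable curve $c(\lambda)\in F(K_\lambda)$, defined for all small $\lambda$. It has a limit $c_*$ at $0$, and $c_*\in Z$ by (1.5).

*Step 2: reduction to a consistent problem.* Fix a small $\lambda$. Let $c_0=c(\lambda)$ and $c_i=c_{i-1}-\lambda\nabla\varphi_i(c_{i-1})$, so that $c_N=c_0$. Define

$$
\psi_i(v)=\varphi_i(c_{i-1}+v)-\varphi_i(c_{i-1})-\langle\nabla\varphi_i(c_{i-1}),v\rangle,\qquad E_\lambda=\sum_i\psi_i.
$$

Each $\psi_i$ is convex and nonnegative, vanishes at $0$, and has a $1$-Lipschitz gradient. The function $(\lambda,v)\mapsto E_\lambda(v)$ is definable. Subtracting the cycle from a sweep gives

$$
S_\lambda v:=K_\lambda(c(\lambda)+v)-c(\lambda)=(I-\lambda\nabla\psi_N)\cdots(I-\lambda\nabla\psi_1)v.
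$$

We claim that, for all $v,p\in\mathbb R^d$,

$$
\|S_\lambda v-p\|^2\le\|v-p\|^2-2\lambda\big(\vartheta_\lambda E_\lambda(v)-E_\lambda(p)\big),\qquad
\vartheta_\lambda=\frac{1-\lambda}{(1+N\lambda)^2}.\tag{2.7}
$$

The descent lemma and $\psi_i\ge0$ give $\|\nabla\psi_i\|^2\le2\psi_i$. A second use of the descent lemma shows that $\sqrt{2\psi_i}$ is $1$-Lipschitz. Put $u_0=v$, $u_i=u_{i-1}-\lambda\nabla\psi_i(u_{i-1})$ and $W=\sum_i\psi_i(u_{i-1})$. Expanding each $\|u_i-p\|^2$ and using convexity, we find

$$
\|S_\lambda v-p\|^2\le\|v-p\|^2-2\lambda(1-\lambda)W+2\lambda E_\lambda(p).
$$

Also $\|u_{i-1}-v\|\le\lambda\sqrt{2NW}$. Minkowski's inequality in $\mathbb R^N$ therefore gives $\sqrt{2E_\lambda(v)}\le(1+N\lambda)\sqrt{2W}$. This proves (2.7).

*Step 3: ordering a finite cover.* Let $D_1,\dots,D_m$ be nonempty compact semialgebraic sets, and put $\eta_j(\lambda)=\min_{D_j}E_\lambda$. By Lemma 1.5, the signs of all $\eta_j$ and $\eta_j-\eta_k$ are constant near $0$. After renumbering,

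$$
\eta_1(\lambda)\ge\dots\ge\eta_m(\lambda)\quad\text{for all small }\lambda.\tag{2.8}
$$

Choose definable minimizers $p_j(\lambda)\in D_j$, and let $p_j\in D_j$ be their limits at $0$.

*Step 4: proof of* (i). For large $n$ put $v_n=x_n-c(\lambda_n)$. Then

$$
v_{n+1}=S_{\lambda_n}v_n+\xi_n,\qquad \xi_n=c(\lambda_n)-c(\lambda_{n+1}),
$$

and $\sum\|\xi_n\|<\infty$ by (1.7). Inequality (2.7) with $p=0$ shows first that $\{v_n\}$ is bounded, and then that

$$
\sum_n\lambda_nE_{\lambda_n}(v_n)<\infty.\tag{2.9}
$$

Fix $\delta>0$. Choose finitely many closed balls $D_j$ of diameter $\delta$ such that each contains $v_n$ for infinitely many $n$, and their union contains $v_n$ for all large $n$. Number them as in (2.8), and put $z_n=p_m(\lambda_n)$. Then $E_{\lambda_n}(z_n)\le E_{\lambda_n}(v_n)$ for *every* large $n$. By (2.7), for some constant $M$,

$$
\|v_{n+1}-z_{n+1}\|^2\le\|v_n-z_n\|^2+2\lambda_nE_{\lambda_n}(v_n)+M\big(\|\xi_n\|+\|z_{n+1}-z_n\|\big).
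$$

The added terms are summable by (2.9) and (1.7). Hence $\|v_n-z_n\|$ converges, and so does $\|v_n-p_m\|$. The limit is at most $\delta$, because $D_m$ is visited infinitely often.

Any two cluster points of $\{v_n\}$ are thus within $2\delta$ of each other. Since $\delta$ is arbitrary, $\{v_n\}$ and $\{x_n\}$ converge. The limit of $\{x_n\}$ belongs to $Z$ by (1.5) and Lemma 1.3.

*Step 5: sampling the orbits in* (ii). Let $D$ be a closed ball centered at $0$ that contains $v_0^\lambda:=x_0-c(\lambda)$ for all small $\lambda$. By (2.7), the orbit $\{S_\lambda^tv_0^\lambda\}_{t\ge0}$ stays in $D$, the values of $E_\lambda$ along it tend to $0$, and its distance from each zero of $E_\lambda$ is nonincreasing. It therefore converges to a zero of $E_\lambda$, which we regard as the term with $t=\infty$. In particular, $x^\lambda$ exists and stays bounded as $\lambda\downarrow0$.

Fix $\delta>0$. Write $D$ as a union of nonempty compact semialgebraic sets $D_1,\dots,D_m$ of diameter at most $\delta$, numbered as in (2.8). Let $r$ be the first index for which $\eta_r$ vanishes near $0$; it exists because $0\in D$. For $1\le k\le r$ put

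$$
U_k=\bigcup_{j\ge k}D_j,\qquad L_k^\lambda=\{v\in D:E_\lambda(v)\le\eta_k(\lambda)\},\qquad L_0^\lambda=D.
$$

Then, for small $\lambda$,

$$
L_k^\lambda\subset L_{k-1}^\lambda\subset U_k.\tag{2.10}
$$

Only the second inclusion for $k\ge2$ needs proof. If $v\in L_{k-1}^\lambda$ and $0<s<1$, convexity gives $E_\lambda(sv)<\eta_{k-1}(\lambda)$. So $sv$ lies in none of $D_1,\dots,D_{k-1}$. Let $s\uparrow1$ and use that $U_k$ is closed.

For $1\le k\le r$, let $v_k^\lambda$ be the first term of the orbit, allowing $t=\infty$, at which $\vartheta_\lambda E_\lambda\le\eta_k(\lambda)$. These terms occur in the order of their indices. Zeros of $E_\lambda$ are fixed by $S_\lambda$, so $v_r^\lambda=x^\lambda-c(\lambda)$. Applying (2.7) to the steps that precede $v_k^\lambda$ gives

$$
\|v_k^\lambda-p\|\le\|v_{k-1}^\lambda-p\|,\qquad p\in L_k^\lambda.\tag{2.11}
$$

Moreover, $\vartheta_\lambda v_j^\lambda\in L_j^\lambda$ for $0\le j\le r$ by convexity, and $p_j(\lambda)\in L_k^\lambda$ for $j\ge k$.

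Let $\bar x$ be a cluster point of $x^\lambda$ as $\lambda\downarrow0$. Along a suitable sequence, $v_k^\lambda\to v_k$ for $0\le k\le r$, with $v_0=x_0-c_*$ and $v_r=\bar x-c_*$. Put $\Pi_k=\{p_k,\dots,p_m\}$. Every point of $U_k$ is within $\delta$ of $\Pi_k$, and $\vartheta_\lambda\to1$. So (2.10) and (2.11) yield, for $1\le k\le r$,

$$
\operatorname{dist}(v_{k-1},\Pi_k)\le\delta,\qquad \operatorname{dist}(v_k,\Pi_k)\le\delta,\tag{2.12}
$$

$$
\|v_k-p\|\le\|v_{k-1}-p\|,\qquad p\in\Pi_k\cup\{v_k,\dots,v_r\}.\tag{2.13}
$$

Put $\Delta_k=v_{k-1}-v_k$. These two relations give $\|\Delta_k\|\le2\delta$. Lemma 1.6 gives

$$
\sum_k\|\Delta_k\|\le\Lambda:=\Gamma_d\operatorname{diam}D,
$$

a bound independent of $\delta$.

*Step 6: comparison of two cluster points.* This step follows the idea of the uniqueness argument for Moreau's sweeping process [16]. Let $\bar x'$ be another cluster point, with corresponding $v_k'$ and $\Delta_k'$. The sets $\Pi_k$ are the same, and $v_0'=v_0$.

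Choose $p\in\Pi_k$ within $\delta$ of $v_k'$. Squaring (2.13) gives $2\langle\Delta_k,p-v_k\rangle\le\|\Delta_k\|^2$. Hence

$$
\langle\Delta_k,v_k'-v_k\rangle\le\tfrac12\|\Delta_k\|^2+\delta\|\Delta_k\|\le2\delta\|\Delta_k\|.
$$

The same holds with the two sequences exchanged. Therefore

$$
\begin{aligned}
\|v_{k-1}-v_{k-1}'\|^2&\ge\|v_k-v_k'\|^2+2\langle\Delta_k-\Delta_k',v_k-v_k'\rangle\\
&\ge\|v_k-v_k'\|^2-4\delta\big(\|\Delta_k\|+\|\Delta_k'\|\big).
\end{aligned}
$$

Summation gives $\|\bar x-\bar x'\|^2\le8\delta\Lambda$. Since $\delta$ is arbitrary, $x^\lambda$ converges. Finally, $K_\lambda x^\lambda=x^\lambda$ and (1.5) give $Bx^\lambda\to0$, so the limit belongs to $Z$. □

Take $\varphi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ in Theorem 2.4. By (1.5), all points of a cycle have the same limit, and we obtain De Pierro's conjecture for definable sets.

**Corollary 2.5.** *Let $C_1,\dots,C_N\subset\mathbb R^d$ be nonempty, closed, convex and definable. Suppose that their set of least squares solutions is nonempty and bounded, as happens when one $C_i$ is bounded. Then, from every starting point, the limit cycles of the under-relaxed cyclic projections converge to a least squares solution as $\lambda\downarrow0$. The sequence $x_{n+1}=K_{\lambda_n}x_n$ also converges to a least squares solution whenever $\lambda_n\downarrow0$ and $\sum\lambda_n=\infty$.*

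Rescaling the functions and discarding finitely many steps gives the next result.

**Corollary 2.6.** *Let $\varphi_1,\dots,\varphi_N$ be definable convex functions on $\mathbb R^d$ with Lipschitz gradients and coercive sum. The incremental gradient method, with a fixed order and one step size per sweep, converges to a minimizer of $\sum\varphi_i$ for every nonincreasing null sequence of step sizes with divergent sum.*

For powers of $n$, Theorems 2.1 and 2.3 take the following form.

**Corollary 2.7.** *Let $N\ge3$, $\lambda_n=(n+2)^{-s}$ and $\alpha_n=(n+2)^{-t}$ with $s,t>0$, and let $\limsup\beta_n<1$. Then (1.1) converges strongly to $q$ for all data with $Z\ne\emptyset$ if and only if $s<t<3s$ and $t\le1$. The iteration (1.3) converges weakly to a point of $Z$ for all such data if and only if $1/3<s\le1$.*

**Remark 2.8.** Definability does not remove (C3) from Theorem 2.1. With $\zeta\equiv\frac12$, the sets of Proposition 2.2 are compact and semialgebraic. Step 5 of its proof, with $h_*=0$, shows that $x_n$ cannot converge to $q=0$ when (C3) fails.

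**Remark 2.9.** Condition (2.6) cannot be replaced by $Z\ne\emptyset$ in Theorem 2.4(i). In the frames of Proposition 2.2, take the semialgebraic sets $C_i=\{h\ge1,\ t\ge1+s^2/h\}$, $i=1,2,3$, for which $Z=\{0\}\times[1,\infty)$. Start (1.3) at $(0,2)$, with $\lambda_n\to0$ and $\sum\lambda_n^3=\infty$. Upward translations map each set into itself, so no projection lowers the height. If $\{x_n\}$ converged, its limit would lie in $Z$ by Lemma 1.3. Near that limit, the optimality conditions read $s=s'(1+2\tau/h')$ and $h'-h=\tau s'^2/h'^2$, with $\tau$ close to $1$. By (2.5), each late sweep would raise the height by at least a fixed positive multiple of $\lambda_n^3$, a contradiction.
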